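# AN ELEMENTARY PROOF OF SPALL'S CONVERGENCE THEOREM FOR THREE-MEASUREMENT SECOND-ORDER SPSA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that a loss function can be observed only through noisy values. The second-order simultaneous perturbation algorithm of Spall (1995) uses three such values per iteration to update a parameter vector and a square root of a Hessian estimate. Its convergence theorem assumes gain and noise conditions, smoothness near the iterates, and boundedness of the iterates and the inverse square roots. It asserts almost sure convergence to an asymptotically stable equilibrium of the mean differential equation, provided that a compact part of the domain of attraction is visited infinitely often. This paper gives a short, self-contained proof. The Kushner-Clark theorem, on which the original proof depends, is replaced by one scalar inequality, used twice. The only result quoted beyond basic calculus and probability is the convergence of $L^2$-bounded martingales. The statement corrects a sign and a gain exponent, and makes explicit a joint moment bound on noise and perturbation. Examples show that the theorem fails without either of the last two changes.

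## 1 INTRODUCTION

Stochastic approximation (SA) can minimize a loss $L(\theta)$, $\theta\in\mathbb R^p$, even when its gradient $g(\theta)$ and Hessian $H(\theta)$ cannot be measured. Simultaneous perturbation SA (SPSA; Spall 1992) estimates $g$ from two loss values along a random direction. Spall (1995) adds a third value and uses the resulting second difference to learn a triangular square root of $H$. The main result of that paper is the almost sure (a.s.) convergence of the two coupled recursions.

The original proof checks a bias condition and a noise condition for each recursion, partly by reference to Spall (1992). It then invokes the theorem of Kushner and Clark (1978). Most of the work lies in that theorem, whose proof interpolates the iterates, establishes equicontinuity, extracts limiting paths by the Arzelà-Ascoli theorem, and identifies them as solutions of a differential equation.

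Our starting point is that no solutions need to be constructed, since the stability assumption supplies them. We fix one solution first and wait for the iterates to come close to its initial point. A one-step error bound then carries them to a small ball about the equilibrium. Used once, the bound shows that this ball is visited infinitely often. Used again, it shows that late excursions from the ball are small. Section 2 gives the complete proof. Section 3, which the proof does not use, justifies the changes to the conditions.

It is useful to compare this with other routes. The shortest one we know is that of Benaïm (1999) and Borkar (2008, Chap. 2). It compares an interpolated path with a whole family of solutions by Gronwall's inequality, and then uses uniform attraction or chain transitivity for the flow. We need no interpolation, no flow, and no theorem about differential equations. Kulkarni and Horn (1996) give an elementary discrete-time proof, and Vidyasagar (2023) a Lyapunov proof, but both impose global conditions on the mean field that are unavailable here. The later second-order results of Spall (2000), Prashanth et al. (2017), and Pachal et al. (2026) concern different Hessian recursions.

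The ingredients of our argument are classical, and the contribution is to reduce the proof to so few of them. Comparison with a differential equation goes back at least to Ljung (1977), and the use of excursions follows Kushner and Clark (1978). The error bound is the textbook one for Euler's method, a discrete form of the Gronwall estimate just mentioned. Adding the tail of the noise series to the iterate is also a known device (see, e.g., Delyon, Lavielle, and Moulines 1999).

## 2 THE APPROACH

The state is $\beta_k=(\theta_k,S_k)$, with $S_k$ upper triangular. All norms are Euclidean norms of the entries. Iteration $k$ draws a random vector $\Delta_k$ and observes

$$y_k^{(\pm)}=L(\theta_k\pm c_k\Delta_k)+\epsilon_k^{(\pm)},\qquad y_k^{(0)}=L(\theta_k)+\epsilon_k^{(0)}.$$

Let $\Delta_k^{-1}$ be the vector of reciprocals of the components $\Delta_{ki}$, and let $J_k(S)$ be the upper triangular part of $2S\Delta_k\Delta_k^T$. The algorithm is

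$$\theta_{k+1}=\theta_k-a_k(S_k^TS_k)^{-1}\hat g_k,\qquad S_{k+1}=S_k-\tilde a_k\hat G_k, \tag{1}$$

where

$$\hat g_k=\frac{y_k^{(+)}-y_k^{(-)}}{2c_k}\,\Delta_k^{-1},\qquad 
\hat G_k=\left[\|S_k\Delta_k\|^2-\frac{y_k^{(+)}+y_k^{(-)}-2y_k^{(0)}}{c_k^2}\right]J_k(S_k). \tag{2}$$

With $r$ as in C.1 below, its mean field is

$$F(\theta,S)=-\big((S^TS)^{-1}g(\theta),\ rG(S|\theta)\big),\qquad G(S|\theta)=E\big[\Delta_0^T(S^TS-H(\theta))\Delta_0\,J_0(S)\big].$$

Let $\mathcal F_k$ be generated by $\beta_0$ and the perturbations and noises before iteration $k$, and write $E_k=E(\cdot\,|\mathcal F_k)$. The conditions are numbered as in Spall (1995).

**C.0** For some $\rho>0$, a.s. for every $k$, the third derivative $L^{(3)}$ exists and is Lipschitz on the ball of radius $\rho$ about $\theta_k$.

**C.1** The gains are positive numbers with $a_k\to0$, $c_k\to0$, $\sum a_k=\infty$, $\tilde a_k/a_k\to r>0$, and $\sum\tilde a_k^2/c_k^4<\infty$.

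**C.2** The $\Delta_k$ are identically distributed, and $\Delta_k$ is independent of $\mathcal F_k$. Its components are independent, symmetric, and bounded, with $E\Delta_{ki}^{-2}<\infty$. Each of the three noises has mean zero given $(\mathcal F_k,\Delta_k)$. The noises and the ratios $(\epsilon_k^{(+)}-\epsilon_k^{(-)})/\Delta_{ki}$ have second moments bounded in $k$.

**C.3** The sequences $\theta_k$, $S_k$, and $S_k^{-1}$ are a.s. bounded.

**C.4** The point $\beta^*=(\theta^*,S^*)$ is an asymptotically stable equilibrium of $\dot z=F(z)$.

**C.5** Almost surely, $\beta_k$ lies infinitely often in a compact subset of the domain of attraction of $\beta^*$.

Solutions are continuously differentiable curves on $[0,\infty)$. We use only the definitions of the terms in C.4 and C.5. Each point of the domain of attraction starts a solution tending to $\beta^*$. For each $R>0$ there is $\delta\in(0,R]$ such that each point within distance $\delta$ of $\beta^*$ starts a solution that stays within distance $R$ of $\beta^*$ and tends to it.

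Condition C.2 writes out the usual SPSA independence and martingale difference assumptions. Beyond that, we make three corrections to the text of Spall (1995) available to us. The original proof needs each of them too.

1. Equation (5) there shows a plus sign before the second difference. Its Equation (4) and its bias calculation require the minus sign in our Equation (2).
2. Its C.1 shows $c_k$ in place of $c_k^4$. Its proof sums $\tilde a_k^2$ against a variance of order $c_k^{-4}$.
3. Its C.2 bounds the second moments of the noises and of $1/\Delta_{ki}$ separately, whereas the variance of $\hat g_k$ involves their product. The separate bounds imply ours if $|\Delta_{ki}|$ is bounded away from zero, or if the noises are independent of $\Delta_k$.

*Proposition.* Under C.0–C.5, the iterates of Equation (1) satisfy $\theta_k\to\theta^*$ and $S_k\to S^*$ a.s.

*Proof.* Let $U$ be the open set of pairs $(\theta,S)$ such that $S$ is invertible and $L$ is $C^3$ near $\theta$. Since $G$ is a polynomial in the entries of $S$ and $H(\theta)$, the field $F$ is $C^1$ on $U$. By C.0 and C.3, a.s. the closure of $\{\beta_k\}$ is a compact subset of $U$, and $L^{(3)}$ is bounded on the set of points within distance $\rho/2$ of $\{\theta_k\}$. After discarding a fixed number of iterations, we may assume that $a_k,c_k\le1$ and $c_k\|\Delta_k\|\le\rho/2$.

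*Step 1: Removing the noise.* Put

$$e_k=\tfrac12(\epsilon_k^{(+)}-\epsilon_k^{(-)})\Delta_k^{-1},\qquad \tilde e_k=\epsilon_k^{(+)}+\epsilon_k^{(-)}-2\epsilon_k^{(0)}.$$

Expanding $L(\theta_k\pm c_k\Delta_k)$ to second order, with remainder $O(c_k^3)$, gives

$$\begin{aligned}
\hat g_k&=\big[\Delta_k^Tg(\theta_k)+O(c_k^2)\big]\Delta_k^{-1}+e_k/c_k,\\
\hat G_k&=\big[\Delta_k^T(S_k^TS_k-H(\theta_k))\Delta_k+O(c_k)-\tilde e_k/c_k^2\big]J_k(S_k).
\end{aligned} \tag{3}$$

In this step the constants in $O(\cdot)$ are $\mathcal F_k$-measurable, so they pass through $E_k$, and they are a.s. bounded in $k$.

Write Equation (1) as $\beta_{k+1}=\beta_k+a_kY_k$. By C.2, $E_k(\Delta_k^{-1}\Delta_k^T)=I$, and the noise terms in Equation (3) have conditional mean zero. Since $\tilde a_k/a_k\to r$, we obtain

$$b_k:=E_kY_k-F(\beta_k)\to0\ \text{ a.s.},\qquad E_k\|Y_k\|^2=O(c_k^{-4})\,v_k, \tag{4}$$

where $v_k=1+E_k(\|e_k\|^2+\tilde e_k^2)$ has mean bounded in $k$.

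Let $\xi_k=a_k(Y_k-E_kY_k)$ and $V_k=\sum_{i\le k}E_i\|\xi_i\|^2$. By C.1, the sum $\sum a_k^2c_k^{-4}v_k$ has finite mean, so Equation (4) gives $\sup_kV_k<\infty$ a.s. For each integer $N$, the partial sums of $\sum\xi_k1\{V_k\le N\}$ form a martingale with second moments at most $N$. A martingale with bounded second moments converges a.s. (Doob 1953, Chap. VII). On almost every path some $N$ exceeds all the $V_k$, so $\sum\xi_k$ converges a.s. Its tails $w_k=\sum_{i\ge k}\xi_i$ satisfy

$$\beta_{k+1}+w_{k+1}=\beta_k+w_k+a_k\big[F(\beta_k)+b_k\big],\qquad w_k\to0,\quad b_k\to0. \tag{5}$$

From now on, fix a path on which C.5 and all the a.s. statements above hold.

*Step 2: Following one solution.* Fix $\delta>0$ and a solution $z$ tending to $\beta^*$. We prove the following.

> **(∗)** If $n$ is large enough and $\beta_n$ is close enough to $z(0)$, there is $m>n$ such that $\|\beta_m-\beta^*\|\le\delta$ and each of $\beta_n,\dots,\beta_m$ is within distance $\delta$ of a point of $z$.

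Choose $T>1$ with $\|z(t)-\beta^*\|\le\delta/2$ for $t\ge T-1$. There is $\lambda\ge1$ such that

$$\|F(\beta_k)-F(z(t))\|\le\lambda\|\beta_k-z(t)\|\qquad\text{for all }k\text{ and all }t\in[0,T]. \tag{6}$$

For distances below a fixed threshold, this holds because $F$ is $C^1$ near the compact closure of $\{\beta_k\}$. For larger distances, it holds because $F(\beta_k)$ and $F(z(t))=\dot z(t)$ are bounded.

Let $\mu$ be the modulus of continuity of $\dot z$ on $[0,T]$. Then

$$\eta_n:=\sup_{k\ge n}\big[\|w_k\|+\|b_k\|+\mu(a_k)\big]\to0 .$$

Given $n$, put $t_n=0$ and $t_{k+1}=t_k+a_k$. Since $\sum a_k=\infty$ and $a_k\le1$, some $m>n$ has $T-1\le t_m\le T$. For $n\le k\le m$ define

$$d_k=\|\beta_k+w_k-z(t_k)\|+\eta_n\ \ge\ \|\beta_k-z(t_k)\|+\|b_k\|+\mu(a_k).$$

For $k<m$, the increment $z(t_{k+1})-z(t_k)$ differs from $a_kF(z(t_k))$ by at most $a_k\mu(a_k)$. Equations (5) and (6) therefore give

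$$d_{k+1}\le d_k+a_k\big[\lambda\|\beta_k-z(t_k)\|+\|b_k\|+\mu(a_k)\big]\le(1+\lambda a_k)\,d_k. \tag{7}$$

Hence, for $n\le k\le m$,

$$\|\beta_k-z(t_k)\|\le d_k\le e^{\lambda T}d_n\le e^{\lambda T}\big(\|\beta_n-z(0)\|+2\eta_n\big).$$

Neither $\lambda$ nor $T$ depends on $n$. The right side is thus at most $\delta/2$ when $n$ is large and $\beta_n$ is close to $z(0)$. As $\|z(t_m)-\beta^*\|\le\delta/2$, this proves (∗).

*Step 3: Convergence.* Given $R>0$, take $\delta\le R$ from C.4, and let $B$ be the closed ball of radius $\delta$ about $\beta^*$. By C.5, the iterates have a cluster point in the domain of attraction. Applying (∗) to a solution from that point shows that they visit $B$ infinitely often.

Call a visit $\beta_n\in B$ *bad* if the distance from $\beta^*$ exceeds $2R$ before the next visit. Suppose there are infinitely many bad visits. They have a cluster point in $B$, which starts a solution that stays within distance $R$ of $\beta^*$ and tends to it. By (∗), every late visit close to that point is followed by a return to $B$, with distance at most $R+\delta\le2R$ from $\beta^*$ on the way. Such visits are not bad, a contradiction.

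Thus $\limsup\|\beta_k-\beta^*\|\le2R$, and $R$ was arbitrary. Q.E.D.

*Remark 1.* The saving comes from choosing $z$ before $n$. The constants $T$ and $\lambda$ may then depend on $z$, so nothing has to be uniform over initial points. This is why uniqueness of solutions, continuous dependence, and uniform attraction never enter. It also lets us use C.0 as it stands, with no smoothness assumed away from the iterates.

*Remark 2.* The original conditions include a bound on $E\,L(\theta_k\pm c_k\Delta_k)^2$. We have omitted it because Equation (3) cancels the loss values before any moment is taken. The proof also uses only the continuity of $L^{(3)}$ in C.0, and not its Lipschitz property.

## 3 TWO SMALL-SCALE EXAMPLES

We show that the Proposition is false if either the second or the third correction is undone. Take $p=1$, $L(\theta)=\theta^2/2$, $\beta_0=(0,1)$, and $a_k=\tilde a_k=1/(k+8)$. The algorithm becomes

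$$\begin{aligned}
\theta_{k+1}&=\theta_k-a_kS_k^{-2}(\theta_k+e_k/c_k),\\
S_{k+1}&=S_k-2a_k\Delta_k^4S_k(S_k^2-1)+2a_kS_k\Delta_k^2\,\tilde e_k/c_k^2 .
\end{aligned}$$

The mean equations are $\dot\theta=-\theta/S^2$ and $\dot S=-2E(\Delta_0^4)S(S^2-1)$. The point $(0,1)$ is asymptotically stable and attracts the half-plane $S>0$.

Let $A_k$ be independent events with $P(A_k)=a_k$, and let $s_k$ be independent fair signs, independent of these events and of the perturbations. In each example one coordinate stays at its equilibrium value. The error $X_k$ in the other obeys

$$X_{k+1}=(1-\gamma_k)X_k+\tfrac14s_kI_k,\qquad I_k=1_{A_k}\,1\{|X_k|\le\tfrac14\},\qquad X_0=0, \tag{8}$$

with $0\le\gamma_k\le1$ whenever $|X_k|\le1/2$. By induction $|X_k|\le1/2$ for all $k$. So C.0, C.3–C.5, and the moment bound in Remark 2 all hold.

By the second Borel-Cantelli lemma, a.s. infinitely many $A_k$ occur. On such a path, $X_k\to0$ would force $I_k=1$, and hence $|X_{k+1}|\ge1/4-|X_k|$, infinitely often. This is impossible, so convergence to $(0,1)$ fails a.s.

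*Example 1 (the gain exponent).* Let the $\Delta_k$ be independent fair signs, independent of the events $A_k$. Put $c_k=a_k^{1/4}$, $X_k=S_k-1$, and

$$\epsilon_k^{(\pm)}=0,\qquad \epsilon_k^{(0)}=-\frac{s_kI_k}{16S_k\sqrt{a_k}}.$$

Then $\theta_k=0$ for all $k$, and Equation (8) holds with $\gamma_k=2a_kS_k(S_k+1)\le15/16$. Condition C.2 holds, with $E(\epsilon_k^{(0)})^2\le1/64$. Only the last requirement of C.1 fails, and $\sum\tilde a_k^2/c_k^q<\infty$ for every $q<4$. No smaller exponent can therefore replace 4.

*Example 2 (the joint moment).* Let the $\Delta_k$ be independent and symmetric with $P(|\Delta_k|\le u)=u^3$ for $0\le u\le1$, so that $E\Delta_k^{-2}=3$. Put $c_k=a_k^{1/6}$, which satisfies C.1. Take $A_k=\{|\Delta_k|^3\le a_k\}$, $X_k=\theta_k$, and

$$\epsilon_k^{(0)}=0,\qquad \epsilon_k^{(-)}=-\epsilon_k^{(+)}=\frac{s_kI_kc_k\Delta_k}{4a_k}.$$

Then $S_k=1$ for all $k$, and Equation (8) holds with $\gamma_k=a_k$. The noises have conditional mean zero, and

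$$E(\epsilon_k^{(\pm)})^2\le a_k\cdot\frac{a_k^{1/3}a_k^{2/3}}{16a_k^2}=\frac1{16}.$$

Every part of C.2 holds except the bound on the ratios.

## 4 CONCLUDING REMARKS

Under C.0–C.5, convergence of three-measurement second-order SPSA follows from a Taylor expansion, one convergent martingale series, and the inequality $d_{k+1}\le(1+\lambda a_k)d_k$. Steps 2 and 3 do not use the form of the estimates in Equation (2). With the same step-size and stability assumptions, they apply to any recursion of the form (5) whose path stays in a compact subset of an open set on which $F$ is $C^1$. As in the original theorem, boundedness, stability, and recurrence (C.3–C.5) are hypotheses and must be checked in each application.
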